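\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Clip}{\operatorname{Clip}}

\title{On the Convergence of Short-Memory Optimizers:\\ Only a Scalar Learning Rate Can Adapt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam can fail on convex problems. Its variants avoid the failure by remembering old gradients forever, by turning into SGD as AdaBound does, or by delaying the second-moment estimate. The last repair keeps both a short memory and parameter-wise learning rates, and it is known to work on smooth stochastic problems.

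We determine which short-memory optimizers work on stochastic convex problems with i.i.d.\ Lipschitz losses. Under regularity conditions, and in every dimension $d\ge2$, an optimizer has vanishing worst-case error if and only if, up to momentum and a fixed preconditioner, it is SGD with one positive scalar learning rate chosen before the current gradient is seen. These optimizers attain the rate $O(1/\sqrt T)$. Every other one, at every constant step size, diverges linearly on some finite sum sampled with replacement. This rules out parameter-wise and layer-wise adaptivity, including that of Delayed Adam, AvaGrad, AdaShift and ADOPT, and shows that AdaBound's collapse to momentum SGD is forced. The proof makes the iterate encode the recent samples, so that i.i.d.\ convex losses can single out a prescribed history of gradients.
\end{abstract}

\section{Introduction}

The subject of this report is the stochastic convex problem
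\begin{equation}
\min_{x\in\R^d} f(x),\qquad f(x)=\E[f_t(x)],
\end{equation}
where $f_1,f_2,\dots$ are i.i.d.\ convex Lipschitz losses. At step $t$ the optimizer receives a subgradient $g_t\in\partial f_t(x_t)$. SGD sets $x_{t+1}=x_t-\alpha g_t$, and with a suitable $\alpha$ its error after $T$ steps is $O(1/\sqrt T)$. Adaptive methods take steps of the more general form
\begin{equation}
x_{t+1}=x_t-\alpha\,U(g_t,g_{t-1},g_{t-2},\dots).
\end{equation}
For Adam \citep{adam}, $U=m_t/(\sqrt{v_t}+\epsilon)$ with $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$. This rule has a \emph{short memory}: the influence of a gradient decays exponentially with its age.

\citet{amsgrad} showed that Adam can fail on online and on stochastic convex problems. They asserted, without a general proof, that the failure extends to every method that scales its updates using an essentially fixed window of gradients, and they proposed AMSGrad, which never forgets. Later counterexamples treat further individual methods, among them sign descent \citep{ef} and several variants of Adam \citep{heilman,anon}.

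AdaBound \citep{adabound} keeps the short memory, but clips the learning rates to a band that shrinks to a point. \citet{savarese} refuted its original regret bound and proved a corrected one. He noted that the corrected bound is best when the method is momentum SGD from the start, and found that momentum SGD matches AdaBound on CIFAR. This leaves a question that goes beyond one algorithm. Must a short-memory optimizer become SGD in order to have SGD's guarantee, or would a better design keep its adaptivity?

For stochastic problems, the evidence has favored a better design. The stochastic counterexample of \citet{amsgrad} exploits the correlation between $g_t$ and $v_t$, and a delay removes this correlation. This is the idea of AdaShift \citep{adashift}, of Delayed Adam and AvaGrad \citep{avagrad}, and of ADOPT \citep{adopt}, which converges on smooth problems for every $\beta_2$. A general negative result also faces an obstacle. An online adversary can replay whichever sequence of gradients exposes a weakness of $U$. An i.i.d.\ problem has no control over the order of its samples, and convexity restricts how each sample may react to the iterate.

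In Section~\ref{sec:div} we overcome this obstacle. We show that a regular short-memory rule diverges on some i.i.d.\ convex problem unless it is \emph{scalar}, which means that, once momentum is accounted for, the past affects each step only through one number. In Section~\ref{sec:guarantee} we show that scalar rules with positive gain have the rate of SGD, which completes the classification. In Section~\ref{sec:cons} we deduce that SGD with momentum is the only convergent parameter-wise or layer-wise rule, and we apply this to AdaBound and to the delayed methods. Thus, for regular rules, the assertion of \citet{amsgrad} holds even for i.i.d.\ losses, with scalar rules as the only exception.

\section{Notation}

We write $\norm\cdot$ for the Euclidean norm and $B$ for the closed unit ball of $\R^d$. Throughout, $d\ge2$. Products, quotients and square roots of vectors are element-wise.

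A \emph{history} is a sequence $h=(h[0],h[1],\dots)$ in $B$, with the most recent gradient first. Appending a gradient $g$ gives $hg=(g,h[0],h[1],\dots)$, and appending $j$ zeros gives $h0^j$. The history whose entries all equal $a$ is $\bar a$. A history is \emph{finite} if it has finitely many nonzero entries. For $\rho\in(0,1)$ we put $\norm h_\rho=\sum_{j\ge0}\rho^j\norm{h[j]}$. The set of histories is compact in this norm.

A \emph{problem} is a distribution over convex $1$-Lipschitz functions on $\R^d$ whose mean $f$ has a minimizer $x^*$ with $\norm{x^*}\le1$. We write $f^*=f(x^*)$, and $\hat x_T=\frac1T\sum_{t=1}^Tx_t$ for the average iterate.

\section{Divergence of Non-Scalar Optimizers}
\label{sec:div}

\begin{algorithm}[h]
\caption{Optimizer with update rule $U$}
\label{alg}
\textbf{Input:} step size $\alpha>0$, a map $U$ from histories to $\R^d$
\begin{algorithmic}[1]
\State Set $x_1=0$, $h_0=\bar0$
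\For{$t=1,2,\dots$}
\State Draw $f_t$ and take $g_t\in\partial f_t(x_t)$
\State $h_t=h_{t-1}g_t$
\State $x_{t+1}=x_t-\alpha U(h_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

We study Algorithm~\ref{alg}, and call its rule $U$ \emph{regular} if it has three properties.
\begin{itemize}
\item[(A1)] \emph{Short memory.} There are $L>0$ and $\rho\in(0,1)$ with $\norm{U(h)-U(h')}\le L\norm{h-h'}_\rho$ for all $h,h'$.
\item[(A2)] \emph{Descent on small constant gradients.} There is a symmetric positive definite matrix $P$ with $U(\bar a)=Pa+o(\norm a)$ as $a\to0$. In particular $U(\bar0)=0$.
\item[(A3)] \emph{Reaction to the current gradient.} For every finite history $h$, every $g\in B$ and every unit vector $n$, the function $s\mapsto\ip n{U(h(g+sn))}$ is not constant on any open interval of its domain.
\end{itemize}
No algebraic form is assumed. Section~\ref{sec:cons} verifies these properties for Adam and its relatives.

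To separate adaptivity from momentum, define
\begin{equation}
\Phi(h)=\sum_{j\ge1}U(h0^j),\qquad S(h,g)=U(hg)+\Phi(hg)-\Phi(h).
\end{equation}
Both maps are bounded and Lipschitz by (A1) and $U(\bar0)=0$, and $S(h,0)=0$. The vector $\Phi(h)$ is the stored momentum, that is, the total update still to come if all later gradients vanish. The \emph{net step} $S(h,g)$ is the total update caused by $g$. For every rule, the shifted iterate $z_t=x_t-\alpha\Phi(h_{t-1})$ satisfies
\begin{equation}
\label{eq:z}
z_{t+1}=z_t-\alpha S(h_{t-1},g_t).
\end{equation}
Such shifted iterates are standard for momentum and error feedback \citep{ghadimi,ef}, and splitting off a telescoping term is a classical device of ergodic theory \citep{gordin,livsic}.

We call $U$ \emph{scalar} if there is a real function $\lambda$ on histories, its \emph{gain}, such that
\begin{equation}
\label{eq:scalar}
S(h,g)=\lambda(h)\,Pg\qquad\text{for all $h$ and all $g\in B$.}
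\end{equation}
For example, momentum SGD has $U=m_t$, $\Phi=\frac{\beta_1}{1-\beta_1}m_t$ and $S(h,g)=g$.

\begin{thm}
\label{thm:div}
Let $U$ be regular and not scalar. There are $c_0>0$ and integers $N_0,T_0$ with the following property. For every $\alpha>0$ there is a problem, given by uniform sampling from a list of $N_0$ losses, on which
\begin{equation}
\E f(x_T)-f^*\ge c_0(1+\alpha T)\quad\text{and}\quad \E f(\hat x_T)-f^*\ge c_0(1+\alpha T)\qquad\text{for all }T\ge T_0.
\end{equation}
\end{thm}

The objective will be a valley with an almost flat floor, a shape that \citet{ef} used against sign descent. Any drift along the floor defeats the optimizer, but we cannot compute the drift of an arbitrary rule. Instead we build two problems whose drifts must differ. In both, one loss is common and the others are rare. We perturb the losses so that the position across the valley identifies the recent samples, in the spirit of the generic embeddings of \citet{takens}. One rare loss has a hinge at the position that identifies a history violating \eqref{eq:scalar}. Moving the hinge slightly then changes the drift by a known leading term in the probability of the rare losses, as in the light-traffic expansions of \citet{reiman}.

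The proof takes four lemmas, in all of which $U$ is regular and not scalar. The first finds the history.

\begin{lem}
\label{lem:witness}
There are $k\ge2$, vectors $u_1,\dots,u_k$, unit vectors $n,w$ and a number $s>0$ such that $u_1,\dots,u_k$ and $u_k+sn$ lie in the interior of $B$, $\ip w{Pn}=0$, and, for $h^\star=\bar0u_1\cdots u_{k-1}$,
\begin{equation}
\Delta_0:=\ip w{S(h^\star,u_k+sn)-S(h^\star,u_k)}\ne0.
\end{equation}
\end{lem}

\begin{proof}
Fix $h$, and suppose that $S(h,g')-S(h,g)$ is a multiple of $P(g'-g)$ whenever $g\ne g'$. Taking $g'=0$ gives $S(h,g)=\lambda_gPg$ for $g\ne0$. If $g,g'$ are linearly independent, then $\lambda_{g'}g'-\lambda_gg$ is a multiple of $g'-g$ only if $\lambda_g=\lambda_{g'}$. Since $d\ge2$, it follows that $\lambda_g$ does not depend on $g$.

As $U$ is not scalar, there must therefore be $h,g,g'$ for which $S(h,g')-S(h,g)$ and $P(g'-g)$ are linearly independent. This condition is open, so we may take $h$ finite and all the gradients in the interior of $B$. Write $h=\bar0u_1\cdots u_{k-1}$, $g=u_k$ and $g'=u_k+sn$. Choose $w$ orthogonal to $Pn$ but not to $S(h,g')-S(h,g)$.
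\end{proof}

We now specify the gradients of the losses as functions of a real number $y$, which will be the position in direction $n$ measured in units of $\alpha$. The losses are indexed by \emph{letters} $i\in\{0,\pm1,\dots,\pm k\}$. The nonzero letters are called \emph{rare}. Put $u_0=0$, $u_{-i}=-u_i$, and
\begin{equation}
\label{eq:gamma}
\gamma_i(y)=u_i+\Big(\delta\,b_i(\tanh y)+s\,\mathbf 1\{i=k\}\,\chi(y)\Big)n .
\end{equation}
Here $\delta>0$ is small, $\chi:\R\to[0,1]$ is non-decreasing, and $b=(b_i)$ belongs to
\begin{equation}
\mathcal B=\big\{b:\ b_i\in C^1[-1,1],\ \ |b_i|<2,\ \ \tfrac12<b_i'<2\ \text{ for all } i,\ \ b_0(0)=0\big\}.
\end{equation}
This is a nonempty open subset of the Banach space of $C^1$ tuples with $b_0(0)=0$. For small $\delta$, all values of the $\gamma_i$ lie in a ball of radius less than one about the origin.

A \emph{state} is a pair $\sigma=(h,y)$, with norm $|\sigma|=\norm h_\rho+|y|$. The letter $i$ acts on states by
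\begin{equation}
F_i(h,y)=\big(h',\ y-\ip n{U(h')}\big),\qquad h'=h\gamma_i(y).
\end{equation}
The state $(\bar0,0)$, called \emph{rest}, is fixed by $F_0$. The next lemma says that the common letter brings every state back to rest, and that it adds almost no movement in direction $w$.

\begin{lem}
\label{lem:relax}
The following hold for all sufficiently small $\delta$ and all $b\in\mathcal B$.
\begin{itemize}
\item[(a)] There are $c\in(0,1)$ and a Lipschitz function $V\ge0$ on states, vanishing at rest, with $|\sigma|=O(V(\sigma))$ and
\begin{equation}
\label{eq:V}
V(F_0\sigma)\le V(\sigma)-c\min\{V(\sigma),1\},\qquad V(F_0^m\sigma)\le e^{V(\sigma)-cm}.
\end{equation}
\item[(b)] Let $h_j$ be the history of $F_0^j(h,y)$. The series $\sum_{j\ge1}\ip w{U(h_j)}$ converges absolutely. As $\delta\to0$ its sum tends to $\ip w{\Phi(h)}$, uniformly in $b$, $h$ and bounded $y$.
\end{itemize}
\end{lem}

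\begin{proof}
In this proof $o(1)$ refers to $\delta\to0$. Let $\nu=\ip n{Pn}>0$. For a state $(h,y)$ put $g=\gamma_0(y)$ and $D=\norm{h-\bar g}_\rho$. The map $\gamma_0$ is $2\delta$-Lipschitz, $g$ points along $\operatorname{sign}(y)\,n$, and
\begin{equation}
\label{eq:gsize}
\tfrac\delta3\min\{|y|,1\}\le\norm g\le2\delta\min\{|y|,1\}.
\end{equation}
Since $\norm{hg-\bar g}_\rho=\rho D$, properties (A1) and (A2) give
\begin{equation}
\label{eq:lin}
\norm{U(hg)-Pg}\le LD+o(1)\norm g.
\end{equation}
Let primes denote values after applying $F_0$, and put $\rho_1=(1+\rho)/2$. For small $\delta$ we have $\nu\norm g\le|y|$, so \eqref{eq:lin} yields
\begin{equation}
\label{eq:rec}
\begin{split}
|y'|&\le|y|-(\nu-o(1))\norm g+LD,\\
D'&\le\rho D+\frac{2\delta}{1-\rho}|y'-y|\le\rho_1D+o(1)\norm g.
\end{split}
\end{equation}
Take $V=|y|+\frac{2L}{1-\rho_1}D$. This function is Lipschitz and vanishes at rest, and $|\sigma|=O(V)$ because $\norm h_\rho\le D+2\delta|y|/(1-\rho)$. For small $\delta$, \eqref{eq:rec} gives
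\begin{equation}
\label{eq:dec}
V'\le V-\tfrac\nu2\norm g-LD.
\end{equation}
With \eqref{eq:gsize}, this proves the first inequality in \eqref{eq:V}. That inequality implies $e^{V'}-1\le e^{-c}(e^V-1)$, directly if $V\ge1$ and by convexity if $V\le1$. Iterating proves the second.

For (b), let $g_j$ and $D_j$ be the values used in the $j$-th step. By \eqref{eq:dec}, $\sum_j\norm{g_j}\le2V(h,y)/\nu$, which is bounded independently of $\delta$. Hence \eqref{eq:rec} gives $\sum_{j>J}D_j\le O(\rho_1^J)+o(1)$ for every $J$. We have $\ip w{Pg_j}=0$, so \eqref{eq:lin} gives
\[
\sum_{j>J}|\ip w{U(h_j)}|\le O(\rho_1^J)+o(1).
\]
Each of the first $J$ terms differs from $\ip w{U(h0^j)}$ by $O(\delta)$. Let $\delta\to0$, and then $J\to\infty$.
\end{proof}

Since histories and $U$ are bounded, any letter moves the state by a bounded distance, and so raises $V$ by at most a constant. We use this below without further mention.

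A \emph{word} is a finite sequence of letters. Applying the letters of a word $\omega$ in order, starting from rest, produces a state $(h(\omega),y(\omega))$. Let $\omega^\star=(1,2,\dots,k-1)$ and $y^\star=y(\omega^\star)$. Note that $y^\star$ depends continuously on $b$ and does not depend on $\chi$.

Consider applying the letter $k$ after $\omega^\star$, followed by zeros forever. Let $h_0^+,h_1^+,\dots$ be the histories from the letter $k$ onwards when $\chi(y^\star)=1$, and let $h_0^-,h_1^-,\dots$ be those when $\chi(y^\star)=0$. Put
\begin{equation}
\label{eq:Delta}
\Delta=\sum_{j\ge0}\ip w{U(h_j^+)-U(h_j^-)}.
\end{equation}
The histories $h_0^+$ and $h_0^-$ are within $O(\delta)$ of $h^\star(u_k+sn)$ and $h^\star u_k$, and the corresponding positions are at most $k\sup\norm U$ in absolute value. By Lemma~\ref{lem:relax}(b) and the definition of $S$, we have $\Delta\to\Delta_0$ as $\delta\to0$, uniformly in $b$. We \emph{fix} $\delta$ so small that Lemma~\ref{lem:relax} applies and $\Delta\ne0$ for every $b\in\mathcal B$.

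Next we choose $b$ so that the position recognizes $\omega^\star$. Let $W$ be the set of words that do not begin with $0$ and contain at most $k-1$ rare letters, including the empty word.

\begin{lem}
\label{lem:code}
Take $\chi(y)=\mathbf 1\{y>y^\star\}$. There are $b\in\mathcal B$ and $\theta>0$ such that $|y(\omega)-y^\star|>\theta$ for every $\omega\in W\setminus\{\omega^\star\}$.
\end{lem}

\begin{proof}
List $W$ as $\omega_1,\omega_2,\dots$ so that each word comes after its proper prefixes, and so that the first $k$ entries are the prefixes of $\omega^\star$, from the empty word to $\omega^\star$ itself. Let $\mathcal O_j$ be the set of $b\in\mathcal B$ for which $y(\omega_1),\dots,y(\omega_j)$ are distinct. We show by induction that $\mathcal O_j$ is open and dense in $\mathcal B$, and that on $\mathcal O_j$ the states of $\omega_1,\dots,\omega_j$ depend continuously on $b$. This is trivial for $j=1$.

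Let $\omega_j$ consist of an earlier word $\omega$ followed by the letter $i$. If $i=k$, then $j>k$, and $\omega\ne\omega^\star$ because $\omega$ has at most $k-2$ rare letters. In that case $y(\omega)\ne y^\star$ on $\mathcal O_{j-1}$, so the jump of $\chi$ is avoided. Thus the state of $\omega_j$ is continuous on $\mathcal O_{j-1}$ for every $i$, and $\mathcal O_j$ is open.

For density, take $b\in\mathcal O_{j-1}$. Add to $b_i$ a small multiple of a smooth function that equals one at $\tanh y(\omega)$ and vanishes at $\tanh y(\omega')$ for every other $\omega'$ among $\omega_1,\dots,\omega_{j-1}$. If $i=0$, then $\omega$ is not empty, so the condition $b_0(0)=0$ is kept. The states of $\omega_1,\dots,\omega_{j-1}$ do not change, because none of these words applies the letter $i$ at the position $y(\omega)$. In particular $y^\star$ does not change if $j>k$. The last gradient of $\omega_j$ moves along $n$. By (A3) and continuity, arbitrarily small multiples give infinitely many values of $y(\omega_j)$, so we can avoid $y(\omega_1),\dots,y(\omega_{j-1})$. This completes the induction.

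By Baire's theorem there is a $b$ for which all words of $W$ have distinct positions. Suppose that no $\theta$ works for this $b$. Then there is a sequence of distinct words in $W$ whose positions tend to $y^\star$. Passing to a subsequence, we may assume that they have the same rare letters in the same order, and that the run of zeros after each rare letter either has constant length or has length tending to infinity. At least one run is of the second kind. Let $\omega\in W$ be the fixed suffix that follows the last such run. It has at most $k-2$ rare letters.

The function $V$ is bounded along words of $W$, so by \eqref{eq:V} the state at the end of that run tends to rest. No prefix of $\omega$ has position $y^\star$, so the action of $\omega$ is continuous at rest. The positions therefore tend to $y(\omega)\ne y^\star$, which is a contradiction.
\end{proof}

Fix this $b$ and $\theta$. Let $\chi^+$ rise linearly from $0$ to $1$ on $[y^\star-\theta,y^\star]$, and let $\chi^-$ do so on $[y^\star,y^\star+\theta]$. Both are constant on either side of their ramps. They agree with $\mathbf 1\{y>y^\star\}$ at the positions of all words in $W\setminus\{\omega^\star\}$. No word of $W$ applies the letter $k$ right after $\omega^\star$, so both choices leave the states of all words in $W$ unchanged. With either choice, the maps $F_i$ are $\Lambda$-Lipschitz for some $\Lambda\ge1$.

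Now draw letters $i_1,i_2,\dots$ independently. Each rare letter has probability $p$, and the letter $0$ has probability $1-2kp$. A \emph{$\kappa$-run} is a sequence of states $\sigma_t=(h_{t-1},y_t)$, starting from any given $\sigma_1$, with $|\sigma_{t+1}-F_{i_t}\sigma_t|\le\kappa$ for all $t$.

\begin{lem}
\label{lem:drift}
For every sufficiently small $p$, there are a choice of $\chi\in\{\chi^+,\chi^-\}$, a choice of the sign of $w$, and constants $\kappa,c_1,C_1>0$ such that every $\kappa$-run satisfies
\begin{equation}
-\sum_{t=1}^N\E\ip w{U(h_t)}\ge c_1N-C_1(1+|y_1|)\qquad\text{for all }N\ge0.
\end{equation}
\end{lem}

\begin{proof}
In this proof the constants in $O(\cdot)$ do not depend on $p$ or on the run, and $o(\cdot)$ refers to $p\to0$. Let $\ell=\lceil(k+1)\log(1/p)\rceil$, and choose an integer $K$ with $cK\ge2+\log\Lambda$. Define
\begin{equation}
j_0=0,\qquad j_{a+1}=j_a+K(j_a+\ell),\qquad M=j_{k+1}.
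\end{equation}
Then $\ell\le M=O(\ell)$. Among $M$ letters, more than $k$ are rare with probability at most $(2kpM)^{k+1}=o(p^k)$. Let $\mu^\pm=\E\ip w{U(h(\omega))}$, where $\omega$ is a random word of length $M$ and $\chi=\chi^\pm$.

\emph{The two drifts differ.} Take a word of length $M$ with at most $k$ rare letters. After leading zeros are removed, the prefix before any occurrence of the letter $k$ belongs to $W$. By Lemma~\ref{lem:code}, the two choices of $\chi$ give the same states unless one such prefix is $\omega^\star$. In that case the word consists of $M-k-j$ zeros, then $\omega^\star$, then $k$, then $j$ zeros, for some $0\le j\le M-k$. Hence
\begin{equation}
\mu^+-\mu^-=p^k(1-2kp)^{M-k}\sum_{j=0}^{M-k}\ip w{U(h_j^+)-U(h_j^-)}+o(p^k)=p^k\big(\Delta+o(1)\big).
\end{equation}
For small $p$ we can thus choose $\chi$ and the sign of $w$ so that the corresponding value $\mu$ satisfies
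\begin{equation}
\label{eq:mu}
\mu\le-|\Delta|\,p^k/3.
\end{equation}
It remains to show that $\mu$ gives the drift of every $\kappa$-run to within $o(p^k)$.

\emph{A run is rarely far from rest.} Write $V_t=V(\sigma_t)$. For small $\kappa$ and a suitable constant $C$, \eqref{eq:V} gives $V_{t+1}\le C$ if $V_t<1$, and $V_{t+1}\le V_t+\xi_t$ otherwise, where $\xi_t=-c/2+C\,\mathbf 1\{i_t\ne0\}$. Looking at the last time at which $V$ was below one, we obtain
\[
V_t\le\max\Big\{V_1+\sum_{j=1}^{t-1}\xi_j,\ \ C+\max_{1\le a\le t}\sum_{j=a}^{t-1}\xi_j\Big\}.
\]
The $\xi_j$ are i.i.d., and $\E e^{\xi_j}\le e^{-c/4}$ for small $p$. Markov's inequality and a union bound give
\begin{equation}
\label{eq:tail}
\Pr(V_t>\ell)\le\pi_t+O(e^{-\ell}),\qquad \pi_t=\min\{1,e^{V_1-c(t-1)/4}\},\qquad\sum_{t\ge1}\pi_t=O(1+|y_1|).
\end{equation}

\emph{The last $M$ letters determine the state.} Suppose that $V_t\le\ell$ and that $\omega=(i_t,\dots,i_{t+M-1})$ has at most $k$ rare letters. Apply $\omega$ without perturbations, once from $\sigma_t$ and once from rest. Along both trajectories $V\le\ell+O(1)$. Counting from its end, cut $\omega$ into $k+1$ blocks of lengths $j_{a+1}-j_a$, $a=0,\dots,k$. Some block $a$ contains only zeros. By \eqref{eq:V}, at the end of this block both trajectories are within $O(e^{\ell-cK(j_a+\ell)})$ of rest. There remain $j_a$ steps, so their final states differ by
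\[
O\big(\Lambda^{j_a}e^{\ell-cK(j_a+\ell)}\big)=O(e^{-\ell}).
\]
The perturbations move the final state by at most $\kappa M\Lambda^M$, and we choose $\kappa$ to make this at most $e^{-\ell}$. Thus $\sigma_{t+M}$ is within $O(e^{-\ell})=O(p^{k+1})$ of $(h(\omega),y(\omega))$.

Since $U$ is bounded and Lipschitz, this and \eqref{eq:tail} give
\[
\big|\E\ip w{U(h_{t+M-1})}-\mu\big|\le o(p^k)+O(\pi_t)\qquad\text{for all }t\ge1.
\]
Sum over $t$, and use \eqref{eq:mu} and \eqref{eq:tail}. The claim follows with $c_1=|\Delta|p^k/4$, where the first $M-1$ terms are absorbed into $C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Let $\varphi_i$ be an antiderivative of the coefficient of $n$ in \eqref{eq:gamma}, so that $\gamma_i(y)=u_i+\varphi_i'(y)n$. Each $\varphi_i$ is convex. Let $\varphi$ be their mean under the distribution of the letters. Fix $p=1/N_0$ so small that Lemma~\ref{lem:drift} applies and $\varphi'(-1)<0<\varphi'(1)$. The latter is possible by \eqref{eq:gsize}. Then $\varphi$ has a minimizer $y_0\in(-1,1)$.

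The vector $w$ is not parallel to $n$, since $\ip w{Pn}=0<\ip n{Pn}$. So there is a unit vector $x^*$ orthogonal to $n$ with $r:=-\ip w{x^*}>0$. For a small $\tau>0$, assign to the letter $i$ the convex loss
\begin{equation}
\label{eq:loss}
x\longmapsto\ip{u_i}x+\alpha\,\varphi_i\Big(y_0+\frac{\ip nx}\alpha\Big)+\tau\,\big|r+\ip wx\big| .
\end{equation}
The list contains each rare loss once and the common loss $N_0-2k$ times. With $y=y_0+\ip nx/\alpha$, every subgradient of \eqref{eq:loss} is within $\tau$ of $\gamma_i(y)$. Choose $\tau$, independently of $\alpha$, so that the losses are $1$-Lipschitz and $(1+L)\tau\le\kappa/2$.

The linear terms cancel in the mean, so
\begin{equation}
\label{eq:f}
f(x)=\alpha\,\varphi\Big(y_0+\frac{\ip nx}\alpha\Big)+\tau\,\big|r+\ip wx\big|.
\end{equation}
Both terms are minimized at $x^*$. We therefore have a problem, and $f(x)-f^*\ge\tau(r+\ip wx)$.

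Under Algorithm~\ref{alg}, the states $(h_{t-1},\,y_0+\ip n{x_t}/\alpha)$ form a $(\kappa/2)$-run that starts at the position $y_0$. Lemma~\ref{lem:drift} gives $\E\ip w{x_t}\ge\alpha(c_1(t-1)-2C_1)$ for all $t$. Both errors in the theorem are thus at least
\[
\tau\Big(r+\alpha\big(c_1(T-1)/2-2C_1\big)\Big),
\]
and none of the constants depends on $\alpha$.
\end{proof}

Lemma~\ref{lem:drift} tolerates perturbations. It therefore also covers decaying step sizes, bias correction, and time-dependent bounds such as those of AdaBound.

\begin{cor}
\label{cor:sched}
Let $U$ be regular and not scalar. Let $x_{t+1}=x_t-\alpha_tU_t(h_t)$, where $\alpha_t=\alpha t^{-q}$ with $0\le q<1$, and $\sup_h\norm{U_t(h)-U(h)}\to0$. Then
\begin{equation}
\limsup_{T\to\infty}\ \frac1{T^{1-q}}\sup_{\textnormal{problems}}\big(\E f(x_T)-f^*\big)>0.
\end{equation}
\end{cor}

\begin{proof}
For large $T$, take the problem \eqref{eq:loss} built for the step size $\alpha_T$, and let $T'=\lfloor(1+\zeta)T\rfloor$. If $\zeta>0$ is a small enough constant, then for $T\le t<T'$ we have $x_{t+1}=x_t-\alpha_T(U(h_t)+e_t)$ with $\norm{e_t}\le\min\{\kappa,c_1\}/2$. The states in this window form a $\kappa$-run. Applying Lemma~\ref{lem:drift} conditionally on the state at time $T$ gives
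\[
\E\ip w{x_{T'}-x_T}+C_1\E|\ip n{x_T}|\ge\tfrac{c_1}2\alpha_T(T'-T)-2C_1\alpha_T=\Omega(T^{1-q}).
\]
By \eqref{eq:f} and $\varphi'(-1)<0<\varphi'(1)$, we have $|\ip nx|+|\ip wx|=O(1+f(x)-f^*)$, uniformly in $T$. So the error is $\Omega(T^{1-q})$ at time $T$ or at time $T'$.
\end{proof}

\section{A Matching Guarantee}
\label{sec:guarantee}

For a scalar rule, \eqref{eq:z} is preconditioned SGD with a predictable step size, and the usual distance argument \citep{zinkevich} applies.

\begin{thm}
\label{thm:conv}
Let $U$ satisfy (A1) and (A2), and let it be scalar with $0<\lambda_0\le\lambda(h)\le\lambda_1$ for all $h$. On every problem,
\begin{equation}
\E f(\hat x_T)-f^*\le\frac1{\lambda_0}\left[\frac{\norm{P^{-1}}}{2\alpha T}+\alpha\Big(\lambda_1\sup_h\norm{\Phi(h)}+\frac{\lambda_1^2\norm P}2\Big)\right].
\end{equation}
\end{thm}

\begin{proof}
Let $Q_t=\ip{z_t-x^*}{P^{-1}(z_t-x^*)}$, so that $Q_1\le\norm{P^{-1}}$. By \eqref{eq:z} and \eqref{eq:scalar},
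\[
Q_{t+1}\le Q_t-2\alpha\lambda(h_{t-1})\ip{g_t}{z_t-x^*}+\alpha^2\lambda_1^2\norm P.
\]
By convexity, $\ip{g_t}{z_t-x^*}\ge f_t(x_t)-f_t(x^*)-\alpha\sup\norm\Phi$. Both $x_t$ and $\lambda(h_{t-1})$ are determined before $f_t$ is drawn, and $f(x_t)\ge f^*$. Therefore
\[
\E Q_{t+1}\le\E Q_t-2\alpha\lambda_0\big(\E f(x_t)-f^*\big)+2\alpha^2\lambda_1\sup\norm\Phi+\alpha^2\lambda_1^2\norm P.
\]
Sum over $t$ and apply Jensen's inequality.
\end{proof}

To combine the two theorems we only need to fix the sign of the gain. It suffices that, after every history, the rule follows at least one gradient downhill.

\begin{cor}[Classification]
\label{cor:class}
Let $U$ be regular, and suppose that for each history $h$ there is a $g\in B$ with $\ip g{S(h,g)}>0$. Let
\[
\mathcal E_T=\inf_{\alpha>0}\ \sup_{\textnormal{problems}}\big(\E f(\hat x_T)-f^*\big).
\]
The following are equivalent: \textnormal{(i)} $\liminf_{T}\mathcal E_T=0$; \ \textnormal{(ii)} $U$ is scalar; \ \textnormal{(iii)} $\mathcal E_T=O(1/\sqrt T)$.
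\end{cor}

\begin{proof}
Theorem~\ref{thm:div} shows that (i) implies (ii). If $U$ is scalar, then $\lambda(h)=\ip g{S(h,g)}/\ip g{Pg}$ for every $g\ne0$. So $\lambda$ is positive and continuous on a compact set, and Theorem~\ref{thm:conv} with $\alpha=1/\sqrt T$ gives (iii). Clearly (iii) implies (i).
\end{proof}

The scalar class does contain adaptive methods. An example is ADOPT with a single second-moment estimate for the whole model:
\begin{equation}
U=m_t,\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)\frac{g_t}{\max\{\sqrt{v_{t-1}},\epsilon\}},\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\norm{g_t}^2 .
\end{equation}
Its net step is $g_t/\max\{\sqrt{v_{t-1}},\epsilon\}$, so Theorem~\ref{thm:conv} applies for all $\beta_1,\beta_2\in[0,1)$.

\begin{rmk}
Property (A3) cannot be dropped. The rule $U(h_t)=(1+\norm{g_{t-1}}^2)g_{t-2}$ ignores the current gradient. It satisfies (A1) and (A2), and its net step $g+\norm g^2h[0]$ is not scalar. However, $x_{t-2}$ and $x_{t-1}$ are determined by $f_1,\dots,f_{t-3}$, so given these losses $g_{t-2}$ and $g_{t-1}$ are independent. Hence $\E\ip{U(h_t)}{x_{t-2}-x^*}\ge\E f(x_{t-2})-f^*$. Since $\norm{x_t-x_{t-2}}\le4\alpha$, the distance argument again gives the rate $O(1/\sqrt T)$.
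\end{rmk}

\section{Consequences for AdaBound and SGD}
\label{sec:cons}

Call a rule \emph{block-wise} if the coordinates are split into at least two blocks, and each block of $U(h)$ depends only on the same block of the gradients in $h$. Parameter-wise and layer-wise methods are of this kind. They have no way to share a scalar between blocks, and so no adaptivity survives.

\begin{cor}
\label{cor:block}
A regular block-wise rule satisfies $\mathcal E_T\to0$ if and only if $S(h,g)=Pg$ for all $h$ and $g$. In that case $U(\bar a)=Pa$ for all $a\in B$, and on every sequence of gradients
\begin{equation}
\label{eq:sgdm}
x_{t+1}=-\alpha P\sum_{j=1}^tg_j+\alpha\Phi(h_t),
\end{equation}
which is preconditioned SGD up to a bounded momentum term. Otherwise the rule is not scalar.
\end{cor}

\begin{proof}
The matrix $P$ is block diagonal, and each block of $S(h,g)$ depends only on that block of $h$ and $g$. Suppose that $U$ is scalar. Taking $g\ne0$ in the first block shows that $\lambda(h)$ depends only on the first block of $h$. In the same way it depends only on the second block. Setting all blocks of $h$ but the first to zero, we conclude that $\lambda(h)=\lambda(\bar0)$. Since $U(\bar a)=S(\bar a,a)$, property (A2) shows that this constant is $1$. The claims now follow from Theorems~\ref{thm:div} and~\ref{thm:conv} and from \eqref{eq:z}.
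\end{proof}

We apply this to concrete methods, with constants $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and a stabilizer $\epsilon\in(0,1)$. With base rate $\eta>0$ and fixed bounds $0\le\eta_l<\eta_u\le\infty$, AdaBound has the rule
\begin{equation}
\label{eq:adabound}
U=m_t\,\Clip\Big(\frac\eta{\sqrt{v_t}+\epsilon},\eta_l,\eta_u\Big),
\end{equation}
which includes Adam. Delayed Adam uses $m_t/(\sqrt{v_{t-1}}+\epsilon)$, and AvaGrad also normalizes the vector of learning rates. Element-wise AdaShift divides an average of the latest gradients by $\sqrt v+\epsilon$, where $v$ is computed from older ones. ADOPT, without clipping, applies momentum to $g_t/\max\{\sqrt{v_{t-1}},\epsilon\}$.

\begin{prop}
\label{prop:ex}
Delayed Adam, AvaGrad, element-wise AdaShift and ADOPT are regular and not scalar. The same holds for \eqref{eq:adabound}, unless $\Clip(\eta/(a+\epsilon),\eta_l,\eta_u)$ is constant for $a\in[0,1]$.
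\end{prop}

\begin{proof}
Each coordinate of $\sqrt{v_t}$ is a weighted Euclidean norm of the past gradients, so it satisfies (A1) with $\rho=\sqrt{\beta_2}$. Property (A1) is preserved, possibly with a larger $\rho<1$, by delays, products, Lipschitz functions and exponential averages. Thus all the rules satisfy (A1).

On a constant history, Delayed Adam and AdaShift have $U(\bar a)=a/(|a|+\epsilon)$, and AvaGrad has a positive multiple of this vector, with a factor continuous in $a$. ADOPT has $a/\max\{|a|,\epsilon\}$, and \eqref{eq:adabound} has $a\,\Clip(\eta/(|a|+\epsilon),\eta_l,\eta_u)$. So (A2) holds with $P$ a multiple of the identity. For AvaGrad, $U(\bar a)=S(\bar a,a)$ is not always parallel to $a$, so the rule is not scalar. The other rules are block-wise and $U(\bar a)$ is not linear in $a$, so they are not scalar by Corollary~\ref{cor:block}.

For the four delayed methods, $U(hg)$ is affine in $g$ with a positive diagonal coefficient, which gives (A3). For \eqref{eq:adabound}, suppose that $s\mapsto\ip n{U(h(g+sn))}$ is constant on an interval. On a smaller interval, each coordinate $i$ with $n_i\ne0$ contributes a term of one of three kinds.
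\begin{itemize}
\item If the coordinate is clipped, the term is affine with positive slope.
\item If it is not clipped and $v_{t-1,i}>0$, the term extends analytically to $\R$, with a positive limit at $+\infty$ and a negative limit at $-\infty$.
\item If it is not clipped and $v_{t-1,i}=0$, then $m_{t-1,i}=0$. The term is linear-fractional, and its derivative is positive and tends to $+\infty$ at a real pole.
\end{itemize}
By analytic continuation, the sum of the extended terms stays constant up to the nearest pole. If there is a pole, the derivative of the sum tends to $+\infty$ there. If there is none, the sum has opposite signs near $+\infty$ and $-\infty$. Both cases are contradictions.
\end{proof}

Theorem~\ref{thm:div} and Corollary~\ref{cor:sched} therefore apply to all these methods, however close $\beta_2$ is to one. This is consistent with the guarantees of \citet{avagrad} and \citet{adopt}, which depend on a smoothness constant. The valley \eqref{eq:f} has curvature of order $1/\alpha$.

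We can now answer the question about AdaBound. Its rule at time $t$ tends uniformly to a limit rule, and its step size is proportional to $1/\sqrt t$. Consider any method of this kind whose limit rule is regular and block-wise. By Corollaries~\ref{cor:sched} and~\ref{cor:block}, either the limit is SGD with momentum in the sense of \eqref{eq:sgdm}, or the worst-case error is $\Omega(\sqrt T)$ along a subsequence. Within this class, no choice of moment estimates, delays or bound functions avoids the degeneration to SGD that \citet{savarese} discusses.

\section{Discussion}

We classified the regular short-memory optimizers that have a worst-case guarantee for stochastic convex optimization. Such an optimizer may use momentum, a fixed preconditioner, and one predictable scalar learning rate. Any other behavior, even after a single history of gradients, can be turned into divergence by a finite sum of convex losses sampled with replacement. Known guarantees for parameter-wise learning rates rest on something outside this setting: a memory that does not fade, as in AMSGrad, a memory chosen for the problem \citep{zhang}, or smoothness.

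The result concerns guarantees and does not predict typical training behavior. The constant $c_0$ can be extremely small, and the hard problem depends on the step size. For decaying step sizes we rule out uniform error bounds, but we do not decide whether a non-scalar rule can converge on each fixed problem without a uniform rate. We also do not treat projections, polynomially fading memory, or rules that violate (A1) or (A3) by taking signs or by saturating their updates.

\end{document}
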